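# Why Can Your Implicit Reward Model Rank Its Own Responses Backwards?

Claude

*Autonomous unpublished manuscript*

## Abstract

Razin et al. (2026) found that an *implicit reward model (IM-RM)* can verify responses that it cannot generate, and that rewording easily misleads it. Their generalization theorem assumes frozen hidden representations and one-token responses. We prove that a single mechanism can produce both phenomena when all parameters are trained on long responses.

We study gradient flow with small injected noise, for any smooth backbone and any amount of data sampled from the initial model. The regime is asymptotic: $1/T\ll\beta\ll1$ at fixed model size, where $T$ is the response length and $\beta$ is the reward coefficient. We assume that the model has at least $D+2$ interchangeable tokens, where $D$ is its hidden dimension, and that some linear probe responds more strongly along incorrect responses than along correct ones.

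We show that the loss tends to zero while the parameters barely move, for a superpolynomially long time when $\beta$ is a power of $T$. Given enough data, test accuracy tends to one. Yet if correctness is decided by the first few tokens, the probability of generating a correct response is asymptotically unchanged. Under an additional mixing condition, accuracy on the model's own responses tends to **zero**. This can happen even when the wording in the training data carries no information about correctness.

## 1 Introduction

A language model can be turned into a reward model in two ways. An *explicit reward model (EX-RM)* attaches a linear head to its final hidden representation. An *implicit reward model (IM-RM)* uses its log-likelihood ratio against a reference model, as in direct preference optimization (DPO; Rafailov et al., 2023). IM-RMs often generalize worse (Lin et al., 2024).

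Razin et al. (2026) examined two explanations. The first is that an IM-RM must learn to generate in order to verify. They rejected it by constructing an IM-RM that verifies without generating well, and by observing such models in experiments. The second is that IM-RMs rely on token-level cues. They supported it with a theorem for frozen representations and one-token responses, in which accuracy on unseen tokens stays at chance.

Their experiments go well beyond this theory. With all parameters trained, an IM-RM verified Hamiltonian cycles almost perfectly and generated none. In another experiment, paraphrasing reduced accuracy from $1$ to about $0.02$. Why would training select a verifier that does not generate, and why would its rankings reverse?

We prove that these two behaviors can have the same cause.

- **An IM-RM with low loss either generates much better or is fooled by its own mistakes** (Section 3). This holds for every architecture and training method, for $\beta\le1$ and loss measured on samples from the reference model.
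- **Training fits the data while barely changing any next-token distribution** (Section 4.1). This is our main result. It concerns noisy gradient flow on all parameters of a smooth backbone, with reference-sampled data and $1/T\ll\beta\ll1$. It requires a class of interchangeable tokens and a probe that distinguishes incorrect responses.
- **The resulting model reverses its rankings** (Section 4.2). When the first few tokens decide correctness, generation does not improve. Under a mixing condition, the reward margin on the model's own responses is approximately the negative of its in-distribution margin.

The mechanism resembles a watermark. Training perturbs the next-token probabilities slightly, and does so more strongly along incorrect responses. Text from the reference model lacks this watermark, so incorrect responses lose more likelihood and are ranked lower. Text from the trained model contains it, so incorrect responses gain more likelihood and are ranked higher. In Section 5, we give an example where this happens although the wording is independent of correctness and the backbone ignores it.

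## 2 Preliminaries

Let $\mathcal V$ be a finite vocabulary. A language model has parameters $\theta=(U,\phi)\in\mathbb R^p$. Its backbone maps a context $c$ to a hidden representation $h_c(\phi)\in\mathbb R^D$, and

$$\pi_\theta(\cdot\mid c)=\operatorname{softmax}\big(Uh_c(\phi)+o_c\big).$$

Here $U\in\mathbb R^{|\mathcal V|\times D}$ is the unembedding matrix, and $o_c\in\{0,-\infty\}^{\mathcal V}$ is an optional fixed mask. Responses have $T$ tokens; shorter ones can be padded with a forced token. For a prompt $x$ and response $y$, write $c_k=(x,y_{<k})$. The reference model is the initial one, $\pi_{\rm ref}=\pi_{\theta_0}$. All norms are Euclidean or operator norms.

### 2.1 Reward Models

The two reward model types are

$$r_{\rm EX}(x,y)=\langle u_{\rm EX},h_{x,y}\rangle,\qquad r_\theta(x,y)=\beta\ln\frac{\pi_\theta(y\mid x)}{\pi_{\rm ref}(y\mid x)}.$$

The *margin* of a preference $(x,y^+,y^-)$ is $m=r(x,y^+)-r(x,y^-)$. Its loss is $\ell(m)=\ln(1+e^{-m})$, and its gradient weight is $g(m)=-\ell'(m)=1/(1+e^m)$.

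### 2.2 Measuring Generalization and Generation

A task consists of a distribution over prompts and a set $\mathcal C(x)$ of correct responses for each prompt.

**Definition 1.** For language models $\pi,\pi'$, the preference distribution $\mathcal P(\pi,\pi')$ first draws a prompt $x$. It then independently draws $y^+$ from $\pi(\cdot\mid x)$ conditioned on being correct, and $y^-$ from $\pi'(\cdot\mid x)$ conditioned on being incorrect. The *accuracy* of a reward model on this distribution is

$$\operatorname{acc}(\pi,\pi')=\Pr(m>0)+\tfrac12\Pr(m=0).$$

The training set consists of $n$ independent draws from $\mathcal P_0:=\mathcal P(\pi_{\rm ref},\pi_{\rm ref})$. We write $\widehat{\mathbb E}$ for the average over it, and set

$$L(\theta)=\widehat{\mathbb E}\,\ell(m),\qquad G(\theta)=\widehat{\mathbb E}\,g(m).$$

We allow $n=\infty$, in which case $\widehat{\mathbb E}$ is the expectation under $\mathcal P_0$.

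**Definition 2.** The *generation gain* of $\pi$ on $x$ is the change in the log-odds of a correct response:

$$\Gamma(x)=\ln\frac{\pi(\mathcal C(x)\mid x)}{1-\pi(\mathcal C(x)\mid x)}-\ln\frac{\pi_{\rm ref}(\mathcal C(x)\mid x)}{1-\pi_{\rm ref}(\mathcal C(x)\mid x)}.$$

## 3 Can an IM-RM Verify Robustly Without Generating Better?

A verifier should reject an incorrect response regardless of who wrote it. Theorem 1 shows that an IM-RM with low loss can reject its own mistakes only if its generation gain is large on some prompt.

**Theorem 1.** *Let $\pi$ and $\pi_{\rm ref}$ have the same support, containing correct and incorrect responses for each prompt. Let $\Gamma=\sup_x\Gamma(x)<\infty$. The IM-RM induced by $\pi$ satisfies*

$$\operatorname{acc}(\pi_{\rm ref},\pi)^2\le4e^{\Gamma}\,\mathbb E_{\mathcal P_0}\big[e^{-m/\beta}\,\mathbf 1\{m\ge0\}\big].$$

*If $\beta\le1$, the right-hand side is at most $8e^\Gamma\,\mathbb E_{\mathcal P_0}\ell(m)$.*

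*Proof sketch (full proof in Appendix A.1).* The density of $\pi$ relative to $\pi_{\rm ref}$ is determined by the reward. A change of measure therefore bounds the shifted accuracy by in-distribution margins. ∎

Razin et al. (2026) construct a verifier with margin $\delta$ by multiplying the probabilities of all correct responses by $e^{\delta/\beta}$ and normalizing. It has accuracy one and $\Gamma=\delta/\beta$, so it meets the first bound up to the factor $4$. We next show that training can find a very different solution.

## 4 Theory: Training on Long Responses Can Create a Token-Level Cue

Let

$$N=\min\{1/\beta,\ \beta T\}.$$

Our results hold when $N$ is large. Throughout, $C,c>0$ denote constants, and "sufficiently large $N$" refers to a threshold, that depend only on $p$ and the quantities $K,\gamma$ below. They do not depend on $T$, $\beta$, $n$, or the prompt distribution. We have not optimized the exponents.

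**Assumption 1 (regularity).** For every context $c$ and unmasked token $v$, the map $\theta\mapsto\ln\pi_\theta(v\mid c)$ is $C^3$. Its derivatives of orders one to three have norm at most $K$ when $\|\theta-\theta_0\|\le1$. Also, $1/K\le\pi_{\rm ref}(\mathcal C(x)\mid x)\le1-1/K$ for all prompts $x$.

### 4.1 Learning Dynamics

Let $F_c$ be the Fisher information matrix of $\pi_\theta(\cdot\mid c)$ at $\theta_0$. Define

$$F(x,y)=\frac1T\sum_{k=1}^TF_{c_k},\qquad A=F(x,y^-)-F(x,y^+).$$

Suppose that $\theta$ is near $\theta_0$, and that $y$ is sampled using the intermediate parameters $\theta_\alpha=\theta_0+\alpha(\theta-\theta_0)$, where $\alpha\in[0,1]$. Lemma 1 in the appendix shows that, with high probability,

$$r_\theta(x,y)\approx\Big(\alpha-\frac12\Big)\,\beta T\,(\theta-\theta_0)^\top F(x,y)\,(\theta-\theta_0).\tag{1}$$

The contexts that a response visits set the magnitude of its reward, and the model that wrote it sets the sign. On the training data $\alpha=0$, so the margin is approximately a quadratic form in $A$. The following assumptions ensure that this form can fit the data.

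**Assumption 2 (interchangeable tokens).** There is a set $\mathcal S$ of at least $D+2$ tokens whose initial unembedding rows are equal and which are always masked together.

Thus the initial model treats $\mathcal S$ as a class of synonyms. Let $q_c$ be the probability that it assigns to each of them in context $c$. Using the initial hidden representations, define

$$H(x,y)=\frac1T\sum_{k=1}^Tq_{c_k}h_{c_k}h_{c_k}^\top.$$

**Assumption 3 (informative representations).** There are a unit vector $u\in\mathbb R^D$ and $\gamma>0$ such that, with probability at least $1-\exp(-N^{1/10})$ under $\mathcal P_0$,

$$u^\top H(x,y^-)u\ \ge\ u^\top H(x,y^+)u+\gamma.$$

In words, some linear probe has a larger weighted mean square along the incorrect response. Assumptions 2 and 3 concern only the initial model.

All parameters are trained by

$$d\theta=-\nabla L(\theta)\,dt+\nu\sqrt{G(\theta)}\,dB_t,\qquad\theta(0)=\theta_0,\tag{2}$$

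where $B_t$ is a standard Brownian motion in $\mathbb R^p$. The noise fades as the data are fit, as in the models of Mori et al. (2022) and Wojtowytsch (2023).

**Definition 3.** A parameter vector $\theta$ is *close* if $\|\theta-\theta_0\|\le N^{1/40}/\sqrt{\beta T}$.

This radius is at most $N^{-19/40}$. For a close model, every next-token log-probability is therefore within $KN^{-19/40}$ of its initial value.

**Theorem 2.** *Suppose that Assumptions 1–3 hold, $N$ is sufficiently large, and $N^{-2/5}\le\nu\le N^{-1/5}$. Let $n\in\mathbb N\cup\{\infty\}$ be arbitrary. With probability at least $1-\exp(-N^{1/100})$, the following holds for all $0<t\le\exp(N^{1/100})/(\beta T)$:*

$$\theta(t)\text{ is close},\qquad L(\theta(t))\le\frac{N^{1/20}}{\beta T\,t}.$$

*Proof sketch (full proof in Appendix A.3).* Since $|\mathcal S|-1>D$, at every time there is a contrast among the synonyms that the model has not used. This contrast follows an approximately linear equation, which Assumption 3 makes unstable. Noise excites it, so training cannot stall.

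The difficulty is that the loss becomes sharper as the parameters grow. The progress guaranteed by standard saddle-escape bounds then shrinks too quickly to control that growth. We use the convexity of $\ell$ to show that the matrix of the linear equation is nearly constant whenever the trajectory is slow, with an estimate independent of the parameter norm. This gives a path length that grows almost linearly in a rescaled time.

An entropy identity bounds the same path length by the square root of that time, multiplied by roughly $\ln(1/L)$. The two bounds are compatible only if the loss becomes very small while the parameters are still close. ∎

If we consider minimizers with weight decay toward $\theta_0$, neither synonyms nor noise are needed.

**Proposition 1.** *Suppose that Assumption 1 holds and $N$ is sufficiently large. Suppose also that some unit $z\in\mathbb R^p$ satisfies $z^\top Az\ge\gamma$ with probability at least $1-\exp(-N^{1/10})$ under $\mathcal P_0$. Let $\exp(-N^{1/100})\le\mu\le N^{-1/10}$. With probability at least $1-\exp(-N^{1/100})$, every global minimizer of*

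$$L(\theta)+\mu\beta T\|\theta-\theta_0\|^2$$

*is close and has $L(\theta)\le N^{-1/20}$.*

The proof is in Appendix A.4.

### 4.2 High Test Accuracy, Unchanged Generation, and Reversed Rankings

We now describe what a close model with low loss has learned.

**Definition 4.** A task is *answer-first* if, for some $j\le N^{1/4}$, correctness depends only on the prompt and the first $j$ response tokens. We call these tokens the *answer* $a$, and the remaining tokens the *explanation*.

The full reversal also requires that the average Fisher information along an explanation be stable under small changes in sampling.

**Assumption 4 (mixing).** There are matrices $\bar F(x,a)$ such that, for every prompt $x$, answer $a$, and $\|\theta-\theta_0\|\le1$,

$$\mathbb E_{y\sim\pi_\theta(\cdot\mid x,a)}\|F(x,y)-\bar F(x,a)\|\le K\big(\|\theta-\theta_0\|+T^{-1/2}\big).$$

This is the usual behavior of time averages of a uniformly mixing Markov chain. A model to keep in mind attends to the prompt, the answer, and a bounded window of recent tokens.

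**Theorem 3.** *Suppose that Assumption 1 holds and $N$ is sufficiently large. With probability at least $1-2/N$ over the training set, every close $\theta$ has the following properties, where*

$$\epsilon=L(\theta)+\sqrt{(\ln N)/n}+N^{-1/5}.$$

1. ***It generalizes in-distribution:*** $\operatorname{acc}(\pi_{\rm ref},\pi_{\rm ref})\ge1-C\epsilon$.
2. ***It does not generate better:*** *if the task is answer-first, then $|\Gamma(x)|\le N^{-1/5}$ for every prompt.*
3. ***It prefers its own mistakes to correct reference responses:*** *if the task is answer-first, then $\operatorname{acc}(\pi_{\rm ref},\pi_\theta)\le C\sqrt\epsilon$.*
4. ***It ranks its own responses backwards:*** *if the task is answer-first and Assumption 4 holds, then $\operatorname{acc}(\pi_\theta,\pi_\theta)\le C\epsilon$.*

*Under the conditions of item 4, let $m_\alpha$ be the margin of $r_\theta$ under $\mathcal P(\pi_{\theta_\alpha},\pi_{\theta_\alpha})$. For each $\alpha\in[0,1]$, there is a coupling in which*

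$$|m_\alpha-(1-2\alpha)m_0|\le CN^{-1/5}$$

*with probability at least $1-CN^{-1/5}$.*

*Proof sketch (full proof in Appendix A.5).* The margin is approximately linear in $A$, so uniform convergence gives item 1. Closeness gives item 2, and Theorem 1 then gives item 3. Item 4 follows from Equation (1). ∎

Together, Theorems 2 and 3 give the following conclusion.

**Corollary 1.** *Consider answer-first tasks satisfying Assumptions 1–4, with $p,K,\gamma$ fixed and $T\to\infty$. Let $\beta=T^{-b}$ for a fixed $b\in(0,1)$, and suppose that $n/\ln T\to\infty$, allowing $n=\infty$. Train by Equation (2) with $\nu$ as in Theorem 2. There is $b'>0$ such that, in probability and uniformly over $1\le t\le\exp(T^{b'})$,*

$$\operatorname{acc}(\pi_{\rm ref},\pi_{\rm ref})\to1,\qquad\sup_x|\Gamma(x)|\to0,\qquad\operatorname{acc}(\pi_{\theta(t)},\pi_{\theta(t)})\to0.$$

## 5 A Worked Demonstration

The following example has no generation-verification gap, no misspecification, and no misleading wording.

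**Setting.** There is one prompt. The first token is either a correct answer $a^+$ or an incorrect answer $a^-$. All later tokens come from a set $\mathcal S$ of five synonyms, with masks enforcing this format. The backbone outputs a trainable vector $\phi_0\in\mathbb R^3$ before the answer, and a trainable vector $\phi_\pm$ at every position after $a^\pm$. Initially these three vectors are orthonormal and $U=0$. Explanations are thus uniformly random and independent of the answer.

Assumptions 1–4 hold with absolute constants. For Assumption 3, take $u=\phi_-$ and $\gamma=1/10$. Assumption 4 holds because $F(x,y)$ depends only on the answer.

**The EX-RM generalizes.** Every preference has margin $\langle u_{\rm EX},\phi_+-\phi_-\rangle$. Hence any EX-RM with training loss below $\ln2$ has accuracy one on every distribution $\mathcal P(\pi,\pi')$. Gradient flow on all parameters, started from $u_{\rm EX}=0$, achieves this at every positive time, since its initial gradient is nonzero.

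**The IM-RM could generalize, but does not.** Setting $U_{a^\pm}=\pm z\phi_0$ gives margin $2\beta z$ on every preference. As $z\to\infty$, this model verifies and generates perfectly. By Corollary 1, training instead leaves the probability of a correct answer near $1/2$ and ranks the model's own responses backwards, even with unlimited data.

Some perturbation is necessary here. If $\nu=0$ and $n=\infty$, symmetry keeps the synonym rows equal, and the loss can decrease only through the answer.

**Removing the cause.** Zeng et al. (2024) add the term $\beta\sum_k\operatorname{KL}\big(\pi_{\rm ref}(\cdot\mid c_k)\,\|\,\pi_\theta(\cdot\mid c_k)\big)$ to the reward. Each explanation token then contributes zero in conditional expectation under $\mathcal P_0$. In our example the expected margin becomes exactly $\beta\Gamma$, so Jensen's inequality bounds the population loss below by $\ell(\beta\Gamma)$. With this correction, low loss requires better generation.

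## 6 Related Work

**Explicit and implicit reward models.** The closest work is Razin et al. (2026), who name frozen representations and one-token responses as limitations of their theory. We remove both, at the price of other assumptions. Swamy et al. (2025) attribute the advantage of two-stage training to generation-verification gaps. Shi et al. (2026) prove separations based on misspecification and finite samples. The failure in Section 5 involves none of these. Kim et al. (2026) prove fast convergence when responses are repeatedly sampled from the current policy, a setting our results do not cover.

**Learning dynamics of DPO.** Rafailov et al. (2024) noted that the expected implicit reward under the reference model is $-\beta\operatorname{KL}(\pi_{\rm ref}\|\pi_\theta)$. Zeng et al. (2024) observed empirically that token-level divergence grows faster along rejected responses than along chosen ones. Our results give conditions under which this imbalance accounts for essentially the whole learned margin. Pal et al. (2024), Razin et al. (2025), and Ren and Sutherland (2025) analyze why DPO lowers the likelihood of chosen responses. Those analyses concern individual updates or instantaneous dynamics, whereas Theorem 2 controls the trajectory.

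**Learning dynamics of neural networks.** Equation (1) is a likelihood expansion of the kind used in local asymptotic normality (see van der Vaart, 1998). Bai and Lee (2020) studied training regimes dominated by a quadratic expansion. Obtaining a descent direction from an unused direction of a matrix factor goes back to Burer and Monteiro (2003), and Chizat and Bach (2018) use a related idea to characterize limits of gradient flow. Our linear instability estimate follows the approach of Jin et al. (2017). Relating norm growth to loss through homogeneity follows Lyu and Li (2020), and the time change follows Mori et al. (2022). The main additional step is an escape estimate that does not deteriorate with the parameter norm. The watermark analogy refers to Kirchenbauer et al. (2023).

## 7 Conclusion

Verification without generation and sensitivity to wording can be two consequences of the same learned solution. Under our assumptions, an IM-RM fits long responses by deviating more from its reference along incorrect ones. This yields high held-out accuracy, but on answer-first tasks it leaves generation unchanged and, given mixing, reverses the rankings of the model's own responses. Held-out accuracy on reference samples cannot detect this failure. Evaluating an IM-RM on its own labeled responses can.

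### 7.1 Limitations and Future Work

**Theoretical analysis.** The required size of $N$ depends on the number of parameters, so the theorems give no numerical guarantee at practical scales. Theorem 2 uses exactly interchangeable tokens, continuous time, and injected isotropic noise. It does not analyze minibatch SGD or Adam, or the limit $t\to\infty$.

**Data and tasks.** We assume noiseless labels and responses sampled from the reference model. The experiments of Razin et al. (2026) use other data, so we do not claim that this mechanism explains those particular runs. The conclusions about generation and reversal require answer-first tasks.

**Experiments.** We ran none. The factor $1-2\alpha$ in Theorem 3 can be tested by sampling from interpolations of the initial and trained weights.

## References

- Y. Bai and J. D. Lee. Beyond linearization: On quadratic and higher-order approximation of wide neural networks. ICLR, 2020.
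- S. Burer and R. Monteiro. A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization. *Mathematical Programming*, 2003.
- L. Chizat and F. Bach. On the global convergence of gradient descent for over-parameterized models using optimal transport. NeurIPS, 2018.
- C. Jin, R. Ge, P. Netrapalli, S. Kakade, and M. Jordan. How to escape saddle points efficiently. ICML, 2017.
- J. Kim, J. Yun, J. D. Lee, and K.-S. Jun. Coverage improvement and fast convergence of on-policy preference learning. arXiv:2601.08421, 2026.
- J. Kirchenbauer et al. A watermark for large language models. ICML, 2023.
- Y. Lin et al. On the limited generalization capability of the implicit reward model induced by direct preference optimization. Findings of EMNLP, 2024.
- K. Lyu and J. Li. Gradient descent maximizes the margin of homogeneous neural networks. ICLR, 2020.
- T. Mori, L. Ziyin, K. Liu, and M. Ueda. Power-law escape rate of SGD. ICML, 2022.
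- A. Pal et al. Smaug: Fixing failure modes of preference optimisation with DPO-Positive. arXiv:2402.13228, 2024.
- R. Rafailov et al. Direct preference optimization: Your language model is secretly a reward model. NeurIPS, 2023.
- R. Rafailov, J. Hejna, R. Park, and C. Finn. From $r$ to $Q^*$: Your language model is secretly a Q-function. COLM, 2024.
- N. Razin, S. Malladi, A. Bhaskar, D. Chen, S. Arora, and B. Hanin. Unintentional unalignment: Likelihood displacement in direct preference optimization. ICLR, 2025.
- N. Razin, Y. Lin, J. Yao, and S. Arora. Why is your language model a poor implicit reward model? ICLR, 2026. arXiv:2507.07981.
- Y. Ren and D. Sutherland. Learning dynamics of LLM finetuning. ICLR, 2025.
- R. Shi et al. Understanding the performance gap in preference learning: A dichotomy of RLHF and DPO. ICML, 2026. arXiv:2505.19770.
- G. Swamy et al. All roads lead to likelihood: The value of reinforcement learning in fine-tuning. arXiv:2503.01067, 2025.
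- A. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.
- S. Wojtowytsch. Stochastic gradient descent with noise of machine learning type, Part I. *Journal of Nonlinear Science*, 2023.
- Y. Zeng et al. Token-level direct preference optimization. ICML, 2024. arXiv:2404.11999.

## Appendix A: Deferred Proofs

### A.1 Proof of Theorem 1

Under $\mathcal P_0$, let $\rho_+$ be the likelihood ratio at $y^+$ of $\pi$ to $\pi_{\rm ref}$, with both conditioned on correctness. Define $\rho_-$ analogously for $y^-$. Given $x$, these variables are independent and have mean one. By Definition 2,

$$e^{m/\beta}=e^{\Gamma(x)}\rho_+/\rho_-.$$

For any $z>0$, split according to whether $\rho_+>z$:

$$\operatorname{acc}(\pi_{\rm ref},\pi)\le\mathbb E\big[\rho_-\mathbf 1\{m\ge0\}\big]\le\mathbb E\big[\rho_-\mathbf 1\{\rho_+>z\}\big]+ze^\Gamma\,\mathbb E\big[e^{-m/\beta}\mathbf 1\{m\ge0\}\big].$$

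The first term on the right is at most $1/z$, by conditional independence and Markov's inequality. Optimizing over $z$ proves the first claim. The second follows because $e^{-m/\beta}\le e^{-m}\le2g(m)\le2\ell(m)$ when $m\ge0$ and $\beta\le1$. ∎

### A.2 Auxiliary Lemmas

From now on, set

$$R=N^{1/40},\qquad w=\sqrt{\beta T}\,(\theta-\theta_0).$$

Closeness means $\|w\|\le R$, and it implies $\|\theta-\theta_0\|\le R^{-19}$. Both $\sqrt\beta$ and $(\beta T)^{-1/2}$ are at most $R^{-20}$, and $T^{-1/2}\le R^{-40}$. Derivatives of token log-probabilities are taken in $\theta$. All other derivatives are taken in $w$.

Let $F_c^\theta=-\mathbb E_{v\sim\pi_\theta(\cdot\mid c)}\nabla^2\ln\pi_\theta(v\mid c)$ be the Fisher information at $\theta$. On the unit ball around $\theta_0$, it is positive semidefinite, has norm at most $K$, and is $(K^2+K)$-Lipschitz. In particular, $\|A\|\le K$. Define

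$$Z_\theta(x,y)=\frac1{\sqrt T}\Big\|\sum_k\nabla\ln\pi_\theta(y_k\mid c_k)\Big\|+\frac1{\sqrt T}\Big\|\sum_k\big(\nabla^2\ln\pi_\theta(y_k\mid c_k)+F_{c_k}^\theta\big)\Big\|.$$

For $\theta$ in that ball and $y\sim\pi_\theta(\cdot\mid x)$, both sums are martingales with bounded increments. Azuma's inequality, applied to each coordinate, gives

$$\Pr(Z_\theta>z)\le Ce^{-cz^2}.\tag{3}$$

The same bound, with a larger $C$, holds after conditioning on an event of probability at least $1/(2K)$.

**Lemma 1.** *Fix $(x,y)$, and write $r(w)$ for its reward and $F=F(x,y)$. For $\|w\|\le R$,*

$$\|\nabla r(0)\|\le R^{-20}Z_{\theta_0},\qquad\|\nabla^2r(w)\|\le K,\qquad\|\nabla^3r(w)\|\le KR^{-20}.$$

*If $\alpha\in[0,1]$ and $Z_{\theta_\alpha}(x,y)\le R^2$, then*

$$\nabla r(w)=-(1-\alpha)Fw+O(R^{-18}),\qquad r(w)=\big(\alpha-\tfrac12\big)w^\top Fw+O(R^{-17}).$$

*Proof.* The $i$th derivative of $r$ is $\beta(\beta T)^{-i/2}\sum_k\nabla^i\ln\pi_\theta(y_k\mid c_k)$. This gives the first three bounds.

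If $Z_{\theta_\alpha}\le R^2$, then $\|\nabla r(\alpha w)\|\le R^{-18}$ and

$$\|\nabla^2r(\alpha w)+F\|\le R^2T^{-1/2}+C\|\theta_\alpha-\theta_0\|\le CR^{-19}.$$

By the third-derivative bound, $\nabla^2r=-F+O(R^{-19})$ on the whole segment from $0$ to $w$. Hence

$$\nabla r(sw)=-(s-\alpha)Fw+O(R^{-18})\qquad\text{for }s\in[0,1].$$

Take $s=1$ for the gradient formula. For the reward formula, take the inner product with $w$, integrate over $s$, and use $r(0)=0$. ∎

For a preference, let $Z=Z_{\theta_0}(x,y^+)+Z_{\theta_0}(x,y^-)$. Call the preference *typical* if $Z\le R^2$. When Assumption 3 is in force, we also require its inequality to hold. Lemma 1 with $\alpha=0$ shows that every typical preference satisfies

$$\nabla m=Aw+O(R^{-18}),\qquad m=\tfrac12w^\top Aw+O(R^{-17})\tag{4}$$

for all $\|w\|\le R$.

An atypical preference has probability at most $Ce^{-cR^4}$, since $N^{1/10}=R^4$. By (3) and Cauchy–Schwarz, the expectation of $(1+Z)^3\mathbf 1\{\text{atypical}\}$ has a bound of the same form. Markov's inequality shows that, for any $n$, with probability at least $1-e^{-R}$,

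$$\widehat{\mathbb E}\big[(1+Z)^3\,\mathbf 1\{\text{atypical}\}\big]\le e^{-R^3}.\tag{5}$$

Next, call $\eta\in\mathbb R^{\mathcal V}$ a *contrast* if it is a unit vector supported on $\mathcal S$ whose entries sum to zero. Let $W$ be the block of $w$ corresponding to $U$, and define $J_\eta w=W^\top\eta\in\mathbb R^D$. Then $J_\eta J_\eta^\top=I$. Set

$$\tilde A=H(x,y^-)-H(x,y^+).$$

**Lemma 2.** *Under Assumptions 1 and 2, every contrast satisfies $J_\eta A=\tilde AJ_\eta$. In particular, $\|\tilde A\|\le K$. Moreover, for every $w$ there is a contrast with $J_\eta w=0$.*

*Proof.* Fix a context $c$, and let $\pi$ be its initial next-token distribution. Then $F_c=X^\top\Sigma X$, where $\Sigma=\operatorname{diag}(\pi)-\pi\pi^\top$ and $X$ is the Jacobian of $Uh_c(\phi)$ at $\theta_0$:

$$Xw=Wh_c+U_0(\partial_\phi h_c)w_\phi.$$

Assumption 2 gives $\Sigma\eta=q_c\eta$ and $\eta^\top U_0=0$. For $\xi\in\mathbb R^D$, we also have $XJ_\eta^\top\xi=\langle\xi,h_c\rangle\eta$. Therefore

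$$\xi^\top J_\eta F_cw=q_c\langle\xi,h_c\rangle\,\eta^\top Xw=q_c\langle\xi,h_c\rangle\langle h_c,J_\eta w\rangle.$$

Averaging along each response and subtracting proves the identity. It follows that $\tilde A=J_\eta AJ_\eta^\top$, which gives the norm bound. Finally, $W^\top\eta=0$ imposes $D$ linear conditions on a space of dimension $|\mathcal S|-1>D$. ∎

Define the matrices

$$M(w)=\widehat{\mathbb E}\big[g(m)\tilde A\big],\qquad Q(w)=\widehat{\mathbb E}\big[\ell''(m)\nabla m\nabla m^\top\big]\succeq0.$$

We write $\partial_z$ for the derivative along a vector $z$.

**Lemma 3.** *Under Assumptions 1–3 and (5), the following hold for $\|w\|\le R$.*

**(a)** $e^{-CR^2}\le G\le L\le CR^2G$.

**(b)** $\|\nabla^iL\|\le CR^iG$ *for* $i=1,2,3$, *and* $\|\nabla^iG\|+\|\nabla^iM\|\le CR^iG$ *for* $i=1,2$.

**(c)** $\nabla^2L\succeq Q-CG\,I$, *and* $|\partial_zG|+\|\partial_zM\|\le C\sqrt{G\,z^\top Qz}$ *for all* $z$.

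**(d)** $-\langle w,\nabla L\rangle+2L\le CG\ln(e/G)$.

**(e)** $\|M\|\le KG$ *and* $u^\top Mu\ge\gamma G/2$. *For every contrast,* $\|J_\eta\nabla L+MJ_\eta w\|\le CR^{-18}G$.

*Proof.* By (4), typical preferences have $|m|\le CR^2$ and $\|\nabla m\|\le CR$. They carry at least half of the training mass, so $G\ge e^{-CR^2}$.

For every preference, Lemma 1 gives $\|\nabla^2m\|,\|\nabla^3m\|\le2K$, as well as $\|\nabla m\|\le Z+2KR$ and $|m|\le RZ+KR^2$. By (5), atypical preferences thus contribute at most $CR^3e^{-R^3}\le e^{-R^2}G$ to each average below.

(a) Use $g(m)\le\ell(m)\le2(1+|m|)g(m)$.

(b) Apply the chain rule, using $0\le\ell''\le g$ and $|\ell'''|\le g$.

(c) We have $\nabla^2L=Q-\widehat{\mathbb E}[g\nabla^2m]$. Also,

$$\partial_zG=-\widehat{\mathbb E}\big[\ell''\langle\nabla m,z\rangle\big],\qquad\partial_zM=-\widehat{\mathbb E}\big[\ell''\langle\nabla m,z\rangle\tilde A\big].$$

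Apply Cauchy–Schwarz and $\widehat{\mathbb E}\ell''\le G$.

(d) By (4), $\langle w,\nabla m\rangle=2m+O(1)$ on typical preferences. Hence

$$-\langle w,\nabla L\rangle+2L=2\,\widehat{\mathbb E}\big[mg(m)+\ell(m)\big]+O(G).$$

Let $\mathsf h$ be the binary entropy function. Since $-\ln g(m)=m+\ell(m)$ and $-\ln(1-g(m))=\ell(m)$, we have $mg(m)+\ell(m)=\mathsf h(g(m))$. By concavity, its average is at most $\mathsf h(G)\le G\ln(e/G)$.

(e) The first bound follows from $\|\tilde A\|\le K$. The second holds because $u^\top\tilde Au\ge\gamma$ on typical preferences. For the third, combine $\nabla L=-\widehat{\mathbb E}[g\nabla m]$ with (4) and Lemma 2. ∎

### A.3 Proof of Theorem 2

Fix a training set satisfying (5). The noise level satisfies $R^{-16}\le\nu\le R^{-8}$.

**Step 1: Change of time.** The coefficients of (2) are Lipschitz on $\|w\|\le R$, so a unique solution exists until it leaves this ball. Introduce the clock

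$$s=\beta T\int_0^tG(\theta(t'))\,dt'.$$

By the time-change theorem for Brownian integrals, (2) becomes

$$dw=f(w)\,ds+\nu\,dB_s,\qquad f=-\nabla L/G,$$

for another standard Brownian motion, again denoted $B$. Let $\zeta$ be the first time, on this clock, at which $\|w\|=R$. Extend $B$ independently beyond $\zeta$. Put $\widehat M=M/G$.

Let $\psi$ be any of the functions $\|w\|^2$, $\ln L$, $\|f\|^2$, a coordinate of $w$, or an entry of $\widehat M$. Lemma 3(a,b,e) gives

$$\|f\|\le CR,\qquad\|\nabla\psi\|\le CR^3,\qquad\|\nabla^2\psi\|\le CR^4.$$

Apply Itô's formula up to time $\min\{R,\zeta\}$. The martingale term has quadratic variation at most $C\nu^2R^7\le CR^{-9}$. The second-order term is at most $C\nu^2R^5\le CR^{-11}$ in absolute value. By the exponential martingale inequality, with probability at least $1-e^{-R}$,

$$\Big|\psi(w_s)-\psi(w_{s'})-\int_{s'}^s\partial_f\psi\Big|\le\frac1R\tag{6}$$

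for all these $\psi$ and all $0\le s'\le s\le\min\{R,\zeta\}$.

**Step 2: Noise excites an unused contrast.** Let $\Delta=(\ln N)^2$ and $\delta=\Delta^{-4}$. Take $n_R=\lfloor R/(\Delta+1)\rfloor$ consecutive windows of length $\Delta+1$ inside $[0,R]$.

Fix a window. Let $\tau$ be the first time in it at which $\|f\|\le\delta$, time $\zeta$ has been reached, or one unit of time has elapsed. If $\tau<\zeta$, choose a contrast with $J_\eta w_\tau=0$, measurably in $w_\tau$, using Lemma 2. Put $M_0=\widehat M(w_\tau)$. By Lemma 3(e), its largest eigenvalue $\lambda$ lies in $[\gamma/2,K]$.

The process $b_s=J_\eta(B_{\tau+s}-B_\tau)$ is a standard Brownian motion in $\mathbb R^D$, independent of the past at $\tau$. Define

$$\chi_s=\int_0^se^{M_0(s-s')}\,db_{s'}.$$

Call the window *excited* if $\tau\ge\zeta$, or if

$$\int_0^\Delta e^{-\lambda s}\|\chi_s\|\,ds\le C_0\Delta\qquad\text{and}\qquad e^{-\lambda\Delta}\|\chi_\Delta\|\ge1/C_0.\tag{7}$$

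Given the past, $\mathbb E\big[e^{-2\lambda s}\|\chi_s\|^2\big]\le D/(2\lambda)\le D/\gamma$. The component of $e^{-\lambda\Delta}\chi_\Delta$ along a top eigenvector of $M_0$ is a centered Gaussian with variance $(1-e^{-2\lambda\Delta})/(2\lambda)\ge1/(4K)$.

For a large enough constant $C_0$, each window is therefore excited with conditional probability at least $1/2$. Whether it is excited is determined by its end. By the Azuma–Hoeffding inequality, at least $n_R/4$ windows are excited, except with probability at most $e^{-n_R/8}\le e^{-\sqrt R}$.

From now on, assume this event and (6). Together with (5), the total failure probability is at most $2e^{-R}+e^{-\sqrt R}\le\exp(-N^{1/100})$.

**Step 3: An excited window cannot stall.** We claim that every excited window ending before $\zeta$ satisfies $\int\|f\|\,ds>\delta$.

Suppose otherwise. Then $\|f\|\le\delta$ somewhere in the first unit of the window, so $\|f(w_\tau)\|\le\delta$.

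We first show that $\widehat M$ is nearly constant on $[\tau,\tau+\Delta]$. Let $\kappa=\sqrt{f^\top Qf/G}$. Differentiating $f=-\nabla L/G$ along $f$ gives

$$\partial_ff=-\frac{\nabla^2L\,f}{G}-\frac{\partial_fG}{G}\,f.$$

By Lemma 3(c,e),

$$\partial_f\|f\|^2\le-2\kappa^2+C\|f\|^2+C\kappa\|f\|^2\le-\kappa^2+C\big(\|f\|^2+\|f\|^4\big),\qquad\|\partial_f\widehat M\|\le C\kappa.$$

These estimates contain no factor of $R$. For $s\in[\tau,\tau+\Delta]$, as long as $\|f\|$ has stayed at most one since $\tau$, (6) yields

$$\|f(w_s)\|^2+\int_\tau^s\kappa^2\le\delta^2+C\int_\tau^s\|f\|+\frac1R\le C\delta.$$

Since $C\delta<1$, continuity extends this bound to the whole interval. By (6) and Cauchy–Schwarz,

$$\|\widehat M(w_s)-M_0\|\le C\sqrt{\Delta\delta}+C/R\le C\Delta^{-3/2}.$$

Now set $\xi_s=J_\eta w_{\tau+s}$, so that $\xi_0=0$. Lemma 3(e) gives

$$d\xi_s=(M_0\xi_s+\mathrm{err}_s)\,ds+\nu\,db_s,\qquad\|\mathrm{err}_s\|\le C\Delta^{-3/2}\|\xi_s\|+CR^{-18}.$$

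Thus $\xi_s-\nu\chi_s=\int_0^se^{M_0(s-s')}\mathrm{err}_{s'}\,ds'$. Define

$$\Omega=\max_{s\le\Delta}e^{-\lambda s}\|\xi_s-\nu\chi_s\|.$$

Since $M_0$ is symmetric, $\|e^{M_0s}\|=e^{\lambda s}$. Using the first part of (7),

$$\Omega\le\int_0^\Delta e^{-\lambda s}\|\mathrm{err}_s\|\,ds\le C\Delta^{-1/2}(\Omega+C_0\nu)+CR^{-18}.$$

As $\nu\ge R^{-16}$, this implies $\Omega\le\nu/(2C_0)$ for large $N$. The second part of (7) then gives

$$\|\xi_\Delta\|\ge\frac{\nu}{2C_0}\,e^{\gamma\Delta/2}>1.$$

However, (6) gives $\|\xi_\Delta\|\le\|w_{\tau+\Delta}-w_\tau\|\le\delta+C/R<1$. This contradiction proves the claim. Summing over excited windows,

$$\zeta>R\quad\Longrightarrow\quad\int_0^R\|f\|\,ds\ge cR\Delta^{-5}.\tag{8}$$

**Step 4: The loss becomes small before the parameters leave the ball.** Let $\Lambda=2R^{0.4}$. Let $s_*$ be the first time at which $\|w\|=R$, $s=R$, or $L=e^{-\Lambda}$.

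For $s\le s_*$, Lemma 3(a) gives $\ln(e/G)\le2\Lambda$. Lemma 3(d) then gives $\partial_f\|w\|^2\le C\Lambda-4L/G$. By (6),

$$\|w_s\|^2+4\int_0^s\frac LG\le CR^{1.4}.\tag{9}$$

In particular, $\|w_{s_*}\|<R$, so $s_*<\zeta$.

Next, $\partial_f\ln L=-(G/L)\|f\|^2$. Since the initial loss is $\ln2<1$, (6) gives

$$\int_0^{s_*}\frac GL\|f\|^2\le\Lambda+1.$$

Combining this with (9) by Cauchy–Schwarz,

$$\int_0^{s_*}\|f\|\le\Big(\int_0^{s_*}\frac LG\Big)^{1/2}\Big(\int_0^{s_*}\frac GL\|f\|^2\Big)^{1/2}\le CR^{0.9}.$$

If $s_*=R$, this contradicts (8) for large $N$. Therefore $L(w_{s_*})=e^{-\Lambda}$.

**Step 5: Return to training time.** The two clocks are related by $\beta T\,t(s)=\int_0^sds'/G$.

Let $s_1$ be the last time before $s_*$ at which $L=e^{1-\Lambda}$. Since $|\partial_f\ln L|\le\|f\|^2\le CR^2$, (6) implies $s_*-s_1\ge cR^{-2}$. On $[s_1,s_*]$ we have $G\le L\le e^{1-\Lambda}$. Hence

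$$\beta T\,t(s_*)\ge cR^{-2}e^\Lambda\ge\exp(R^{0.4})=\exp(N^{1/100}).$$

The time interval in the theorem thus corresponds to times $s\le s_*$, when the parameters are close.

Finally, $\partial_f\ln L\le0$ and (6) give $L(w_s)\le2L(w_{s'})$ whenever $s'\le s\le s_*$. By (9),

$$\beta T\,t(s)\,L(w_s)\le2\int_0^s\frac LG\le CR^{1.4}\le R^2=N^{1/20}.$$

This proves the loss bound. ∎

### A.4 Proof of Proposition 1

In the definition of a typical preference, replace the inequality of Assumption 3 by $z^\top Az\ge\gamma$. The derivations of (4) and (5) are unchanged.

At $w=Rz/2$, every typical margin is at least $\gamma R^2/8-1$. On the event (5), the loss at this point is therefore at most

$$e^{1-\gamma R^2/8}+CR^2e^{-R^3}\le\mu.$$

The regularized objective is $L+\mu\|w\|^2$, so its value at this point is at most $\mu(1+R^2/4)\le\mu R^2$. Every global minimizer consequently has $\|w\|\le R$ and $L\le\mu R^2\le N^{-1/20}$. ∎

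### A.5 Proofs of Theorem 3 and Corollary 1

**In-distribution accuracy.** We use the standard Vapnik–Chervonenkis bound. For a class of events of VC dimension $d$, with probability at least $1-1/N$, all empirical frequencies from $n$ independent samples are within $C\sqrt{(d+\ln N)/n}$ of their probabilities.

The events $\{\tfrac12w^\top Aw\le2\}$ are halfspaces in $A$, so their VC dimension is at most $p^2+1$. Assume the resulting bound and (5), which hold together with probability at least $1-2/N$. Using (4) twice, every close $\theta$ satisfies

$$\begin{aligned}
\Pr_{\mathcal P_0}(m\le1)&\le\Pr_{\mathcal P_0}\big(\tfrac12w^\top Aw\le2\big)+Ce^{-cR^4}\\
&\le\widehat{\mathbb E}\,\mathbf 1\{m\le3\}+C\sqrt{(\ln N)/n}+2e^{-R^3}\ \le\ C\epsilon.
\end{aligned}\tag{10}$$

The last step uses $\mathbf 1\{m\le3\}\le\ell(m)/\ell(3)$. This proves item 1.

**Generation.** An answer has at most $N^{1/4}=R^{10}$ tokens. By Assumption 1, its log-probability under any close model differs from its initial value by at most $KR^{-9}$. The same holds for every set of answers. Thus

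$$|\Gamma(x)|\le2KR^{-9}\le R^{-8}=N^{-1/5},$$

which proves item 2.

Two further consequences hold for every close model. Its probability of a correct response lies in $[1/(2K),1-1/(2K)]$. Also, conditioned on correctness or on incorrectness, its answer distribution is within $CR^{-9}$ of the reference one in total variation.

**The model's own mistakes.** By (10) and $1/\beta\ge N$,

$$\mathbb E_{\mathcal P_0}\big[e^{-m/\beta}\mathbf 1\{m\ge0\}\big]\le C\epsilon+e^{-N}\le C\epsilon.$$

Theorem 1 and item 2 now give item 3.

**Reversal.** Fix $\alpha\in[0,1]$, and note that $\theta_\alpha$ is close. Couple $\mathcal P_0$ with $\mathcal P(\pi_{\theta_\alpha},\pi_{\theta_\alpha})$ so that they use the same prompt and, except with probability $CR^{-9}$, the same answers $a^\pm$. Given its answer, each explanation is sampled from the corresponding model without further conditioning, because the answer determines correctness.

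By Assumption 4, each of the four responses satisfies

$$\mathbb E\,\big|w^\top\big(F(x,y)-\bar F(x,a)\big)w\big|\le CR^{-17}.$$

By Markov's inequality, all four deviations are at most $R^{-8}$, except with probability $CR^{-9}$. By (3), each response also has $Z_{\theta'}\le R^2$ for the parameter $\theta'$ that generated it, except with probability $Ce^{-cR^4}$.

On these events, put $\bar m=\tfrac12w^\top\big(\bar F(x,a^-)-\bar F(x,a^+)\big)w$. Lemma 1 gives

$$m_0=\bar m+O(R^{-8}),\qquad m_\alpha=(1-2\alpha)\bar m+O(R^{-8}).$$

This proves the coupling statement. For $\alpha=1$, it implies

$$\operatorname{acc}(\pi_\theta,\pi_\theta)\le\Pr(m_1\ge0)\le\Pr(m_0\le1)+CN^{-1/5}\le C\epsilon,$$

by (10). This proves item 4. ∎

**Proof of Corollary 1.** Here $N=T^{\min\{b,1-b\}}$. Take $b'=\min\{b,1-b\}/200$. For large $T$, Theorem 2 covers all $t\le\exp(T^{b'})$, and it gives $L(\theta(t))\le N^{-19/20}$ for $t\ge1$ in this range. Hence $\epsilon\to0$ uniformly over these times, and Theorem 3 gives the three limits. ∎
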